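# Average-Case Tractability and Worst-Case Hardness of Birth-Time Attribution in Switching Hawkes Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a birth-time gated Hawkes network, a hidden Markov chain assigns each event the kernel through which it excites later events. The likelihood therefore depends on the whole hidden path, and existing inference for this model uses an approximation whose accuracy is assumed. We prove that, for given parameters and data drawn from the model, the true posterior and likelihood can be approximated in polynomial time in networks of any size and rank. With $K$ event types, horizon $T$ and expected error $\varepsilon$, the bootstrap particle filter needs $K^{1+o(1)}(T/\varepsilon)^{O(1)}$ particles and $K^{2+o(1)}(T/\varepsilon)^{O(1)}$ arithmetic operations. We assume uniform stability, baselines bounded below, a bounded number of regimes with bounded switching rates, exponential-polynomial kernels of fixed order, and switches that either raise or lower each receiver's incoming kernels. No sparsity, signal strength, or separation between regimes is required. Order $K$ particles are necessary for this filter, and the same approximation problem is NP-hard on worst-case data. The proof uses the monotonicity of accumulated excitation to show that the observed past confines all pending excitation to a short list of candidates.

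## 1 Introduction

Neurons, traders and user accounts sometimes coordinate for a short period and then return to routine behavior. The consequences of such an episode can arrive after it has ended. Anonymous (n.d.) models this with a marked Hawkes process in which a hidden regime acts at the *birth time* of each event: an event born during an episode keeps its additional excitation when the regime switches off. To say when the episodes occurred and which events belong to them, one needs the posterior law of the hidden path.

Birth-time gating makes this posterior difficult to compute. The present intensity depends on the hidden labels of all earlier events, so the forward–backward algorithm does not apply. Anonymous (n.d.) regards exact inference as exponentially expensive and substitutes a mean-field E-step. The recovery theorem of that paper then assumes, as its Condition C6, that the substitute is uniformly close to the oracle posterior. This leaves open whether any efficient algorithm can approximate that posterior, even with the parameters known.

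The difficulty lies in the size of the network. Past labels act through a hidden vector with order $K$ coordinates, and order $K$ events arrive per unit time, so small errors in the labels can change the likelihood by large factors. Particle filters can require exponentially many particles in high dimension. Truncating the memory and listing the plausible label patterns gives only a quasi-polynomial bound.

We show that the problem is nevertheless polynomial on typical data. Under the uniform conditions of Assumption 1, our contributions are:

1. We prove that approximating one birth-state probability, or the log-likelihood, is NP-hard on worst-case data (Theorem 1).
2. We prove that, on data from the model, the observed past confines the pending excitation to $K^{o(1)}$ candidates, times a polynomial in the horizon and the inverse failure probability (Theorem 2).
3. Our main result is that the bootstrap filter samples the entire hidden path in total variation and estimates the likelihood in relative error, with $K^{1+o(1)}(T/\varepsilon)^{O(1)}$ particles (Theorem 3). For fixed $T$ and $\varepsilon$, its running time is almost linear in the size of the coupling matrix.
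4. We show that the exponent of $K$ in the particle count is optimal for this filter (Proposition 1), and we derive guarantees for all birth-state probabilities and for parameters other than the true one (Corollary 1).

## 2 Related Work

In the Markov-modulated Hawkes models of Wang et al. (2012) and Wu et al. (2022), the intensity depends on the hidden chain only through its current state, so past labels need not be retained. Sornette (2026) uses parent-time regimes for one supercritical episode and scans its two endpoints on a grid. The cost of such a scan is exponential in the number of switches. Path dependence is also familiar from switching linear systems, where collapsing approximations are common (Kim, 1994) and approximate inference is NP-hard (Lerner & Parr, 2001). Theorem 1 is a point-process counterpart of the latter result.

The algorithm we analyze is that of Gordon et al. (1993). Whiteley et al. (2011) develop particle methods for piecewise deterministic hidden processes. Bengtsson et al. (2008) describe the collapse of particle weights in high dimension, and Rebeschini & van Handel (2015) control local errors with block filters under weak spatial interaction. Our networks may be dense or contain hubs, and our error concerns the whole path.

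Several general results reduce Monte Carlo accuracy to a bound on density ratios. Chatterjee & Diaconis (2018) do so for importance sampling. Cérou et al. (2011) and Andrieu et al. (2018) give coalescence expansions for particle systems. The closest result is that of Golowich et al. (2026), who bound the total variation error of sequential Monte Carlo through the coverage of the final target by the intermediate targets. Our Lemma 5 is a variant of these results, and we claim no novelty for it. They take the ratio bound as a hypothesis. Our contribution is to derive it from the model, with almost linear dependence on $K$.

We also use three existing ideas: bounding information by a covering number (Yang & Barron, 1999), replacing a global cover by local ones (Le Cam, 1973), and bounding Hawkes intensities by a stopping argument (Mossel & Sridhar, 2026).

## 3 Birth-Time Gated Networks and Path Dependence

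We observe events $\mathcal D=\{(t_n,i_n)\}_{n=1}^N$ with types $i_n\in\{1,\dots,K\}$ on $(0,T]$, where $T$ is a positive integer. A type may be an actor–mark pair. The history before time zero is empty, and $\mathcal D_s$ denotes the data up to time $s$.

**Model.** An exogenous, right-continuous Markov chain $Z$ takes values in a finite set $\mathcal S$. Its path law is $\pi$, with any initial distribution. We call $Z(t_n)$ the *label* of event $n$. Given $Z=z$, type $i$ has intensity

$$\lambda_i^z(t)=\nu_i+\sum_{t_n<t}\phi^{z(t_n)}_{i_n i}(t-t_n),\qquad \phi^\sigma_{ji}\ge0. \tag{1}$$

The model of Anonymous (n.d.) has $\mathcal S=\{0,1\}$ and

$$\phi^\sigma_{ji}(t)=B^{(0)}_{ji}\beta_0e^{-\beta_0t}+\sigma B^{(1)}_{ji}\beta_1e^{-\beta_1t}. \tag{2}$$

We impose no factorization on the nonnegative matrices $B^{(0)}$ and $B^{(1)}$.

**Likelihood and posterior.** Let $\mathbb P_0$ be the law of $K$ independent unit-rate Poisson processes. For a positive predictable intensity $\mu$, put

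$$L^\mu_{s,t}=\prod_{s<t_n\le t}\mu_{i_n}(t_n)\,\exp\Big(-\int_s^t\sum_i(\mu_i(v)-1)\,dv\Big).$$

Write $L_{s,t}(z)$ when $\mu=\lambda^z$. The marginal likelihood and the posterior at time $t$ are

$$p_t=\int L_{0,t}(z)\,\pi(dz),\qquad \Pi_t(dz)=p_t^{-1}L_{0,t}(z)\,\pi(dz).$$

Our targets are $p_T$ and $\Pi_T$.

**Pending excitation.** Events born by time $s$ contribute

$$F_s^z(t)=\Big(\sum_{t_n\le s}\phi^{z(t_n)}_{i_n i}(t-t_n)\Big)_{i\le K},\qquad t\ge s,$$

to future intensities. We measure this function in $L^2([s,\infty);\mathbb R^K)$, with norm $\|\cdot\|_s$. The norm is not divided by any power of $K$. The hidden past affects future observations only through the pair $(z(s),F_s^z)$.

**The mean-field E-step.** In Eqs. 7–8 of Anonymous (n.d.), the regime tested on an interval affects only the events born in that interval, and only until the interval ends. Fix the data and parameters, and let the mesh $\Delta$ tend to zero. Eventually each interval holds at most one event. The absolute differences between the two emission log-likelihoods then sum to $O(\Delta)$ over all intervals, whatever the previous iterate. The output of that E-step therefore converges to the prior. Refining its grid does not recover the posterior.

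## 4 Hardness and Tractability

Fix an integer $d\ge1$ and a constant $c\ge2$.

**Assumption 1 (Uniform model class).**

* **(A1) Rates.** *There are at most $c$ states, each with exit rate at most $c$, and every $\nu_i\ge1/c$.*
* **(A2) Kernels.** *All kernels belong to the solution space $\mathcal V$ of one homogeneous linear differential equation of order $d$ with constant real coefficients. Its characteristic roots satisfy $|\zeta|\le c$ and $\operatorname{Re}\zeta\le-1/c$.*
* **(A3) Stability.** *With $G_{ji}=\int_0^\infty\max_\sigma\phi^\sigma_{ji}(t)\,dt$, some $w\in(0,c]^K$ satisfies $\nu_i+\sum_jw_jG_{ji}\le w_i$ for all $i$.*
* **(A4) One-signed switches.** *For each transition $\sigma\to\sigma'$ of positive rate and each receiver $i$, either $\phi^{\sigma'}_{ji}\ge\phi^\sigma_{ji}$ for all $j$, or $\phi^{\sigma'}_{ji}\le\phi^\sigma_{ji}$ for all $j$.*

In model (2), condition (A4) is automatic. Condition (A2) holds with $d=2$ for $\beta_0,\beta_1\in[1/c,c]$, including $\beta_0=\beta_1$. Condition (A3) holds if the permanently active network is stable with mean rates at most $c$. The class also allows Erlang kernels and a fixed number of overlapping groups that switch on and off independently.

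Throughout, $C$ denotes constants depending only on $(d,c)$. The threshold $x_0=x_0(d,c)$ is chosen after these constants and is sufficiently large.

**Theorem 1 (Worst-case hardness).** *Consider model (2) with $B^{(0)}=0$ and $T=1$, under Assumption 1 with $d=1$ and $c=5$. Given rational parameters and data, it is NP-hard to approximate either $\Pi_T(Z(t_1)=1)$ within $1/3$ or $\log p_T$ within $K^{1/3}$.*

Appendix A.1 gives the proof. In the hard instances, each type has at most one event and at most four incoming edges. Stability and bounded intensities are therefore insufficient for tractability, and we must use the distribution of the data.

For $x\ge\max\{T,x_0\}$, define the grid

$$J=\lceil x^5\rceil,\qquad s_m=mT/J,\quad 0\le m\le J. \tag{3}$$

A *list at time $s$* is a finite family of pairs $(\sigma,F)$ determined by $\mathcal D_s$ and the parameters. It *captures* a path $z$ if some entry satisfies $z(s)=\sigma$ and $\|F_s^z-F\|_s\le1/2$.

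**Theorem 2 (Short lists for pending excitation).** *Let Assumption 1 hold, let $x\ge\max\{T,x_0\}$, and draw $(Z,\mathcal D)$ from the model. At every grid point there is a list with at most*

$$D=\exp\big(C(\log K)^{2/3}\big)\,x^{321d}$$

*entries such that, with probability at least $1-Cx^{-3}$, all these lists capture $Z$.*

Appendix A.3 gives the proof. Between two switches, the observations locate the pending excitation inside a fairly large ball. A ball in high dimension has exponentially large covering numbers. However, a switch changes the unknown part of the excitation by a point on a curve determined by the data, and by (A4) this curve is monotone. The part of a monotone curve inside a ball of radius $R$ has a $\rho$-net of size $1+4R^2/\rho^2$ in every dimension. Each switch therefore costs a power of $\log(Kx)$, whereas locating it among the events would cost a factor of order $K$. Closely spaced switches cost more, but are correspondingly rare.

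**Theorem 3 (Polynomial-time posterior and likelihood).** *Let Assumption 1 hold and draw $\mathcal D$ from the model. For $\varepsilon\in(0,1)$, put $x=\max\{T/\varepsilon,x_0\}$. Run Algorithm 1 with the model's parameters, the grid (3), and*

$$M\ge K\exp\big(C(\log K)^{2/3}\big)\,x^{360d} \tag{4}$$

*particles. Its likelihood estimate $\widehat p$ and output path $\widehat Z$ satisfy*

$$\mathbb E\Big|\frac{\widehat p}{p_T}-1\Big|\le\varepsilon,\qquad \mathbb E\big\|\operatorname{Law}(\widehat Z\mid\mathcal D)-\Pi_T\big\|_{\rm TV}\le\varepsilon.$$

*For the smallest such $M$, the expected number of arithmetic operations is $K^{2+o(1)}(T/\varepsilon)^{O(d)}$, up to a factor depending only on $(d,c)$.*

Appendix A.4 gives the proof. The polynomial exponents do not depend on $c$, and hence not on the switching rates, decay rates or stability margin. The theorem applies whether the posterior is concentrated or diffuse.

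**Proposition 1 (Linearly many particles are necessary).** *For every large even $K$, there is a model of the form (2), satisfying Assumption 1 with $d=1$, $c=2$ and $T=2$, in which Algorithm 1 needs $M=\Omega(K)$ to attain expected total variation error $1/4$. This holds for every resampling grid.*

**Corollary 1 (Birth states and other parameter values).** *Under Assumption 1, the following hold.*

*(a) On data from the model, all probabilities $\Pi_T(Z(t_n)=\sigma)$ can be estimated simultaneously within $\varepsilon$, with probability at least $1-\varepsilon$, in $K^{2+o(1)}(T/\varepsilon)^{O(d)}$ expected operations.*

*(b) If the data instead have an arbitrary density $p^*$ with respect to $\mathbb P_0$, the estimate in Theorem 3 satisfies $\mathbb E\big[|\widehat p-p_T|/p^*\big]\le\varepsilon$.*

*(c) Place any prior on the parameters allowed by Assumption 1, and draw the data from the prior predictive law. Both error bounds of Theorem 3 hold when the algorithm is run at a draw from the parameter posterior.*

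Appendix A.5 proves both statements. Part (a) computes the oracle birth-state posterior to any inverse-polynomial tolerance, which includes the scale required by Condition C6. By part (b), the likelihood can also be evaluated at a fixed misspecified parameter, on the event that it is within a polynomial factor of the true density.

## 5 Estimator

The estimator uses only prior simulation and likelihood weights. The lists of Theorem 2 appear in the analysis and are never computed. Put $g_m(z)=L_{s_{m-1},s_m}(z)$.

**Algorithm 1: Bootstrap filter for birth-time attribution**

1. Draw $M$ independent paths $\xi_1^1,\dots,\xi_1^M$ on $[0,s_1]$ from $\pi$.
2. For $m=2,\dots,J$, generate each $\xi_m^a$ independently. Select a parent among the $\xi_{m-1}^{a'}$ with probability proportional to $g_{m-1}$, and extend it to time $s_m$ under $\pi$.
3. Return $\widehat p=\prod_{m=1}^J\big(M^{-1}\sum_ag_m(\xi_m^a)\big)$.
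4. Return a path $\widehat Z$ selected among the $\xi_J^a$ with probability proportional to $g_J$.

Each particle retains its past labels. Offspring observed in later intervals therefore change the weight of those labels, which is the evidence omitted by the mean-field E-step. Appendix B gives an implementation with constant cost per event and particle.

## 6 Conclusion

Within the class of Assumption 1, birth-time attribution is NP-hard in the worst case and polynomial on the model's own data. The observed past reveals almost everything about the hidden labels that matters for the future, even when it does not reveal the labels themselves. Consequently, the number of particles needed by the bootstrap filter grows only as $K^{1+o(1)}$, and this exponent is sharp.

## 7 Limitations

The exponent of $T/\varepsilon$ and the constant $x_0$ are very large. We have not optimized them, and (4) is not a practical tuning rule. We report no experiments. The results concern inference at given parameters: they do not prove convergence of EM or bound the contribution of parameter error to Condition C6. Power-law kernels, switching rates that grow with $K$, and switches violating (A4) are not covered.

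## References

C. Andrieu, A. Lee, and M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 24(2), 2018.

Anonymous. Identifiability and recovery of episodic coordination in switching marked point processes. Manuscript under review, n.d.

T. Bengtsson, P. Bickel, and B. Li. Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems. *IMS Collections*, 2, 2008.

P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

F. Cérou, P. Del Moral, and A. Guyader. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Annales de l'IHP, Probabilités et Statistiques*, 47(3), 2011.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28(2), 2018.

M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.

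N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. Foster, and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

N. Gordon, D. Salmond, and A. Smith. Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proceedings F*, 140(2), 1993.

C.-J. Kim. Dynamic linear models with Markov-switching. *Journal of Econometrics*, 60, 1994.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1(1), 1973.

U. Lerner and R. Parr. Inference in hybrid networks: Theoretical limits and practical algorithms. In *Uncertainty in Artificial Intelligence*, 2001.

E. Mossel and A. Sridhar. Detecting mutual excitations in non-stationary Hawkes processes. arXiv:2601.11717, 2026.

P. Rebeschini and R. van Handel. Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability*, 25(5), 2015.

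D. Sornette. Transient supercriticality in Hawkes processes: Detection, identifiability, and apparent criticality. arXiv:2610.35159, 2026.

T. Wang, M. Bebbington, and D. Harte. Markov-modulated Hawkes process with stepwise decay. *Annals of the Institute of Statistical Mathematics*, 64(3), 2012.

N. Whiteley, A. Johansen, and S. Godsill. Monte Carlo filtering of piecewise deterministic processes. *Journal of Computational and Graphical Statistics*, 20(1), 2011.

J. Wu, O. Ward, J. Curley, and T. Zheng. Markov-modulated Hawkes processes for modeling sporadic and bursty event occurrences in social interactions. *Annals of Applied Statistics*, 16(2), 2022.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27(5), 1999.

## A Proofs

### A.1 Theorem 1: Worst-case hardness

*Proof.* One-in-three satisfiability without negated literals is NP-complete (Garey & Johnson, 1979, problem LO4). Take an instance with $V$ variables and $m$ clauses. We may assume that $v=V+m$ is large.

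**Step 1. The instance.** Create a sender for each variable and an extra sender $0$. For each clause, create $v^3$ receivers, each linked to sender $0$ and to the three senders of the clause. Create $v^2$ further receivers linked only to sender $0$. Thus $K=O(v^4)$.

Each link has kernel $\sigma e^{-t}$. All baselines and both switching rates equal one, and $Z(0)$ is uniform. Assumption 1 holds with $w_i=1$ for senders and $w_i=5$ for receivers.

Give one event to every sender and every clause receiver, and none to the remaining receivers. Place event $n$ at time $n/K^2\le1/K$, starting with sender $0$ and then the other senders.

**Step 2. Posterior weights.** Let $y\in\{0,1\}^{V+1}$ be the senders' labels. Other labels do not affect the likelihood. Each $y$ has prior probability between $(2K^2)^{-V-1}$ and $1$. Put

$$a=1-e^{-1},\qquad f(k)=\log(1+k)-ak.$$

Then $f(k)\le f(1)-0.06$ for $k\in\{0,2,3,4\}$. A clause receiver with $k$ active senders contributes $f(k)+O(1/K)$ to $\log L_{0,1}$. A silent receiver contributes $-ay_0+O(1/K)$, and a sender contributes zero. Hence the logarithm of prior times likelihood is

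$$v^3\sum_{r=1}^m f(k_r(y))-av^2y_0+O(v\log v),$$

where $k_r(y)$ counts the active senders of clause $r$, including sender $0$.

**Step 3. The gap.** Put $U=mv^3f(1)$. Activating only sender $0$ makes every $k_r=1$. The total weight of $\{y_0=1\}$ is therefore $\exp(U-av^2+O(v\log v))$.

If the instance is satisfiable, the total weight of $\{y_0=0\}$ is $\exp(U+O(v\log v))$. Otherwise it is at most $\exp(U-0.06v^3+O(v\log v))$. Thus $\Pi_T(y_0=1)$ tends to zero in the first case and to one in the second. Also, $\log p_T$ equals $U$ or $U-av^2$, respectively, up to $O(v\log v)$. Since $K^{1/3}=o(v^2)$, either approximation decides the instance. □

### A.2 Auxiliary lemmas

Put

$$\ell=\log(Kx),\qquad W=\ell^{1/8},\qquad b=1/(2c).$$

Both $x$ and $\ell$ may be assumed larger than any constant depending on $(d,c)$. We call an event *negligible* if its probability is at most $Cx^{-3}$.

For positive, predictable, locally bounded $\mu$, the process $L^\mu$ is a nonnegative local martingale under $\mathbb P_0$ (Brémaud, 1981, Chapter VI). Therefore

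$$\mathbb E_0[L^\mu_{s,t}\mid\mathcal D_s]\le1. \tag{5}$$

Elements of $\mathcal V$ extend uniquely to solutions on $\mathbb R$, and $\mathcal V$ is invariant under translation. In particular, $F_s^z\in\mathcal V^K$.

**Lemma 1 (Extrapolation).** *For $f\in\mathcal V$, $0<h\le1$ and $t\ge0$,*

$$|f(t)|+|f'(t)|\le Ce^{-bt}h^{-d}\int_0^h|f|.$$

*Proof.* The function $u\mapsto f(hu)$ solves a monic equation whose coefficients lie in a compact set depending only on $(d,c)$. The $L^1[0,1]$ norm of a solution is continuous in the coefficients and the initial vector. It is positive when that vector has norm one. Compactness gives

$$\max_{k<d}h^k|f^{(k)}(0)|\le Ch^{-1}\int_0^h|f|.$$

By Schur triangularization, the exponential of $t$ times the companion matrix of the original equation has norm at most $C(1+t)^{d-1}e^{-t/c}\le Ce^{-bt}$. Combining the two bounds proves the claim. □

We use two consequences. First, (A1) and (A3) give $w_j\ge1/c$, so

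$$\phi^\sigma_{ji}(t)+|(\phi^\sigma_{ji})'(t)|\le CG_{ji}e^{-bt},\qquad G_{ji}\le c^2. \tag{6}$$

Second, for $f\in\mathcal V^K$ and an interval $I\subset[0,s]$ of length at most one, Cauchy–Schwarz in each coordinate gives

$$\|f\|_s\le C|I|^{-d}e^{-b(s-\inf I)}\|f\|_{L^2(I)}. \tag{7}$$

**Lemma 2 (Monotone curves).** *Let $y_0,\dots,y_N$ lie in a Hilbert space, and suppose the increments $y_n-y_{n-1}$ have pairwise nonnegative inner products. The points $y_n$ in any ball of radius $R$ have a $\rho$-net of size at most $1+4R^2/\rho^2$.*

*Proof.* Greedily choose a maximal $\rho$-separated subset $y_{n_1},\dots,y_{n_k}$ of these points, in increasing order of index. It is a $\rho$-net. Since all cross terms are nonnegative,

$$4R^2\ge\|y_{n_k}-y_{n_1}\|^2\ge\sum_{a<k}\|y_{n_{a+1}}-y_{n_a}\|^2\ge(k-1)\rho^2.\qquad\square$$

For fixed data, define

$$q_{s,t}(z)=\mathbb E_\pi\big[L_{s,t}(Z')\mid Z'_{[0,s]}=z_{[0,s]}\big].$$

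This is the density of the data on $(s,t]$, given $\mathcal D_s$ and the hidden path up to $s$. Moreover, $p_t/p_s=\int q_{s,t}\,d\Pi_s$.

**Lemma 3 (Lists control predictive densities).** *If a list at time $s$ has at most $D$ entries, then for every $t\in[s,T]$,*

$$\mathbb E\Big[\frac{q_{s,t}(Z)\,p_s}{p_t}\,\mathbf 1\{\text{the list captures }Z\}\Big]\le e^cD.$$

*Proof.* Condition on $\mathcal D_s$ and write $q=q_{s,t}$. Let $\mathcal C$ be the set of paths captured by one entry, and take $z,z'\in\mathcal C$. They have the same state at $s$, so we may give them the same random continuation. Their intensities $\lambda,\lambda'$ after $s$ then differ by $F_s^z-F_s^{z'}$, whatever the later data. This difference has norm at most one, and $\lambda_i'\ge1/c$. With $\mu_i=\lambda_i^2/\lambda_i'$,

$$\frac{(L^\lambda_{s,t})^2}{L^{\lambda'}_{s,t}}=L^\mu_{s,t}\exp\Big(\int_s^t\sum_i\frac{(\lambda_i-\lambda_i')^2}{\lambda_i'}\Big)\le e^cL^\mu_{s,t}.$$

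Cauchy–Schwarz over the continuation and (5) give $\mathbb E_0[q(z)^2/q(z')\mid\mathcal D_s]\le e^c$.

If $\Pi_s(\mathcal C)>0$, another application of Cauchy–Schwarz gives

$$\frac{p_s}{p_t}\le\Big(\int_{\mathcal C}q\,d\Pi_s\Big)^{-1}\le\Pi_s(\mathcal C)^{-2}\int_{\mathcal C}q^{-1}\,d\Pi_s.$$

The contribution of $\mathcal C$ to the conditional expectation is therefore

$$\int_{\mathcal C}\mathbb E_0\big[q(z)^2p_s/p_t\mid\mathcal D_s\big]\,\Pi_s(dz)\le e^c.$$

Sum over the entries. □

**Lemma 4 (Regular realizations).** *There is $\Lambda=C\ell$ such that, with $u=x^{-8}/(K\Lambda)$, the following hold outside a negligible event.*

* **(R1)** *$\lambda_i^z(t)\le\Lambda$ for all $i$, all $t\le T$ and all paths $z$.*
* **(R2)** *$N\le(Kx)^5$, and no event lies in $[\tau,\tau+u]$ for any switch time $\tau$ of $Z$.*
* **(R3)** *Switches are more than $x^{-4}$ apart, lie more than $x^{-8}$ from every grid point and integer, and use only transitions of rate at least $x^{-4}$.*
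* **(R4)** *Any consecutive switches $\tau_1<\dots<\tau_j$ with $\tau_j-\tau_1\le W$ satisfy $j\le\ell-1$ and*
$$\prod_{k<j}\frac{4\sqrt\ell}{1\wedge(\tau_{k+1}-\tau_k)}\le x^8e^{\ell^{2/3}}.$$
* **(R5)** *Let $s<t$ be consecutive grid points or consecutive integers, with $j$ switches between them. With the data fixed, a fresh prior continuation of $Z_{[0,s]}$ reproduces $Z(t)$ and all labels in $(s,t]$ with probability at least $e^{-c}(K\Lambda x^{12})^{-j}$.*

*Proof.* **(R1).** Condition on $Z$. Put $\bar\phi_{ji}=\max_\sigma\phi^\sigma_{ji}$ and

$$\lambda_i^+(t)=\nu_i+\sum_{t_n\le t}\bar\phi_{i_ni}(t-t_n).$$

Then $\lambda_i^z(t)\le\lambda_i^+(t-)$ for every $z$. For $H>1$, let $\vartheta$ be the first time in $[0,T]$ at which some $\lambda_i^+\ge Hw_i$, with $\vartheta=\infty$ if there is none.

By (A1) and (A3), $\sum_jw_jG_{ji}\le(1-c^{-2})w_i$. For $\omega\in(0,1]$, (6) shows that

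$$\psi_{ji}(t):=\bar\phi_{ji}(t)+C\omega G_{ji}e^{-bt}$$

dominates $\bar\phi_{ji}$ on $[(t-\omega)_+,t]$. Choose a constant $\omega$ so small that $\sum_jw_j\int\psi_{ji}\le\gamma w_i$ for a constant $\gamma<1$.

For $t\in\omega\mathbb N$, put $V_{i,t}=\sum_{t_n\le t\wedge\vartheta}\psi_{i_ni}(t-t_n)$. Its summands are at most $C$, and its compensator is at most $\gamma Hw_i$. The exponential supermartingale for counting processes gives

$$\mathbb Ee^{\theta V_{i,t}}\le e^{\theta\gamma'Hw_i}$$

for a small constant $\theta>0$ and a constant $\gamma'<1$. If $\vartheta\in(t-\omega,t]$, then $V_{i,t}\ge(H-1)w_i$ for some $i$. With $H=C\ell$ and $C$ large, each such event has probability at most $(Kx)^{-5}$. There are at most $CKx$ pairs $(i,t)$. This proves (R1) with $\Lambda=cH$.

**(R2).** Up to $\vartheta$, the total intensity is at most $K\Lambda$. The expected number of events by $\vartheta\wedge T$ is at most $K\Lambda T$. The expected number of those within $u$ after a switch is at most $cTK\Lambda u$. Apply Markov's inequality.

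**(R3).** The three failure probabilities are at most $c^2Tx^{-4}$, $C(J+T)x^{-8}$ and $cTx^{-4}$, respectively.

**(R4).** Sum the square root of the displayed product over all runs of consecutive switches spanning at most $W$. The expected number of starting switches is at most $cT$. Each subsequent holding time has conditional density at most $c$. For $\theta\ge1$, the indicator that the gaps sum to at most $W$ is bounded by $\exp(\theta W-\theta\sum\text{gaps})$. The expected sum is therefore at most

$$cTe^{\theta W}\sum_{j\ge1}\Big(2c\ell^{1/4}\int_0^\infty(1\wedge g)^{-1/2}e^{-\theta g}\,dg\Big)^{j-1}.$$

The integral is at most $3/\sqrt\theta$. Taking $\theta=144c^2\sqrt\ell$ bounds the expression by $2cT\exp(144c^2\ell^{5/8})$. Markov's inequality at level $x^4\exp(\ell^{2/3}/2)$ proves the product bound. Every factor is at least $\sqrt\ell$, so $j-1\le18\ell/\log\ell\le\ell-2$.

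**(R5).** Delay each of the $j$ switches by any amount in $[0,u]$. By (R2) and (R3), this preserves their order, the labels and the state at $t$. These switch times fill a set of volume $u^j$, on which the prior path density is at least $e^{-c}x^{-4j}$. □

### A.3 Theorem 2: Short lists

*Proof.* A crude list first shows that the posterior mean intensity tracks the true intensity. We then use that mean to build a much shorter list. Statements about the true path are made on (R1)–(R5).

**Step 1. A crude list.** Fix an integer $a<T$. If $\mathcal D_a$ contains more than $(Kx)^5$ events, take the empty list. Otherwise, by (6), the events born by time $a-\ell^2$ contribute at most

$$C(Kx)^5\sqrt K\,e^{-b\ell^2}\le1/2$$

to $\|F_a^z\|_a$, for any $z$.

Enumerate all sequences consisting of the labels in $(a-\ell^2,a]$ followed by a state at $a$, with at most $\ell^3$ changes. For each sequence, list its final state and the pending excitation of those recent events. There are at most $e^{C\ell^4}$ entries, and by (R4) they capture $Z$.

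Lemma 3, Markov's inequality and a union bound give $q_{a,a+1}(Z)p_a/p_{a+1}\le e^{C\ell^4}$ for all $a$, outside a negligible event. By (R4) and (R5), $L_{a,a+1}(Z)\le e^{C\ell^2}q_{a,a+1}(Z)$. Hence

$$L_{a,a+1}(Z)\,p_a/p_{a+1}\le e^{C\ell^4}. \tag{8}$$

**Step 2. Tracking the intensity.** Define $\bar\lambda(t)=\int\lambda^z(t)\,\Pi_{t-}(dz)$, which is determined by the data before $t$. Between events, $\log p_t$ has derivative $-\sum_i(\bar\lambda_i-1)$. At event $n$, $p_t$ is multiplied by $\bar\lambda_{i_n}(t_n)$. Thus $p_t/p_s=L_{s,t}^{\bar\lambda}$. Put

$$\mathcal H_a=\int_a^{a+1}\sum_i\Big(\sqrt{\lambda_i^Z}-\sqrt{\bar\lambda_i}\Big)^2dt.$$

With $\mu_i=(\lambda_i^Z\bar\lambda_i)^{1/2}$, we have $\big(L_{a,a+1}(Z)L_{a,a+1}^{\bar\lambda}\big)^{1/2}=L^\mu_{a,a+1}e^{-\mathcal H_a/2}$. Conditioning on $Z$ and using (5) gives

$$\mathbb E\Big[\big(L^{\bar\lambda}_{a,a+1}/L_{a,a+1}(Z)\big)^{1/2}e^{\mathcal H_a/2}\Big]\le1.$$

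Outside a negligible event, the expression in brackets is at most $x^4$ for every $a$. Then (8) gives $\mathcal H_a\le C\ell^4$. By (R1),

$$\int_a^{a+1}|\lambda^Z(t)-\bar\lambda(t)|^2\,dt\le4\Lambda\mathcal H_a\le\ell^6\qquad(0\le a<T). \tag{9}$$

The rest of the proof is deterministic given (R1)–(R5) and (9).

**Step 3. The residual excitation.** Fix a grid point $s$. Write $\lambda^\sigma$ and $F_t^\sigma$ for the quantities associated with the constant path $\sigma$. They are determined by the data. Define

$$A_t=F_t^Z-F_t^{Z(t)}\in\mathcal V^K.$$

This residual starts at zero. It is unchanged between switches, because a new event adds the same function to both terms. On an open interval where $Z=\sigma$, the function $\lambda^Z-\lambda^\sigma$ coincides with the residual.

No event occurs at a switch, by (R2). A switch $\sigma\to\sigma'$ at time $\tau$ therefore adds to the residual the function

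$$\Gamma_{\sigma\sigma'}(\tau)=F_\tau^\sigma-F_\tau^{\sigma'}.$$

As $\tau$ runs through $[0,s]$, this curve takes finitely many values, all determined by $\mathcal D_s$. By (A4), its increments have a common sign on $[s,\infty)$ in each coordinate. Lemma 2 therefore applies in the norm $\|\cdot\|_s$.

A *dyadic interval* is an interval $(k2^{-r},(k+1)2^{-r})$ with integers $k,r\ge0$. For a dyadic $I\subset[0,s]$, let $\widehat A(I,\sigma)$ be the $L^2(I)$ projection of $\bar\lambda-\lambda^\sigma$ onto $\mathcal V^K$. If $Z=\sigma$ on $I$, with residual $A$, then (9) gives $\|A-\widehat A(I,\sigma)\|_{L^2(I)}\le\ell^3$. By (7),

$$\|A-\widehat A(I,\sigma)\|_s\le C_1\ell^3|I|^{-d}e^{-b(s-\inf I)} \tag{10}$$

for a constant $C_1=C_1(d,c)$.

**Step 4. Construction of the list.** Put $\rho=1/(2\ell)$. A *code* consists of an initial symbol and $j\ge0$ further symbols.

If $s\le W$, the initial symbol is a state $\sigma_0$, and we put $\widetilde A_0=0$. If $s>W$, put $a=\lceil s-W\rceil$ and divide $(a,a+1)$ into a fixed number of equal dyadic intervals, between $\ell$ and $2\ell$ of them. The initial symbol is then one of these intervals $I_0$ together with a state $\sigma_0$, and we put $\widetilde A_0=\widehat A(I_0,\sigma_0)$.

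The $k$th further symbol consists of three choices:

* a state $\sigma_k$ reachable from $\sigma_{k-1}$ in one jump;
* a dyadic interval $I_k\subset[(s-W)_+,s]$, whose length we call $h_k$;
* a point $y_k$ of the $\rho$-net from Lemma 2 for the values of $\Gamma_{\sigma_{k-1}\sigma_k}$ in the ball with center $\widehat A(I_k,\sigma_k)-\widetilde A_{k-1}$ and radius $C_1\ell^3h_k^{-d}+1$.

Set $\widetilde A_k=\widetilde A_{k-1}+y_k$. The *cost* of the code is $\prod_{k=1}^j(\sqrt\ell/h_k)$. List the pair $(\sigma_j,F_s^{\sigma_j}+\widetilde A_j)$ for every code of cost at most

$$\Omega=x^{16}e^{2\ell^{2/3}}.$$

This list is determined by $\mathcal D_s$.

**Step 5. The list captures the true path.** If $s\le W$, choose $\sigma_0=Z(0)$, so the initial residual is exact. Otherwise, (R4) allows us to choose $I_0$ without a switch, and we take $\sigma_0$ to be the state there. By (10), the initial error is at most

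$$C_1\ell^3(2\ell)^de^{-b(W-2)}\le\rho.$$

Let $\tau_1<\dots<\tau_j$ be the subsequent switches up to $s$, and put $\tau_{j+1}=s$. By (R4), $j\le\ell-1$. Let $\sigma_k$ and $A^{(k)}$ be the state and residual after $\tau_k$, and let $A^{(0)}$ be the initial residual. Choose a dyadic $I_k\subset(\tau_k,\tau_{k+1})$ with

$$h_k\ge\tfrac14\big(1\wedge(\tau_{k+1}-\tau_k)\big).$$

Suppose $\|A^{(k-1)}-\widetilde A_{k-1}\|_s\le k\rho$. By (10), the true increment

$$A^{(k)}-A^{(k-1)}=\Gamma_{\sigma_{k-1}\sigma_k}(\tau_k)$$

lies in the ball of Step 4. Choose $y_k$ within $\rho$ of it. Then $\|A^{(k)}-\widetilde A_k\|_s\le(k+1)\rho$. By induction, the final error is at most $(j+1)\rho\le1/2$. Since $F_s^Z=F_s^{\sigma_j}+A^{(j)}$, the resulting pair captures $Z$.

Finally, (R4) bounds the first $j-1$ factors of the cost, and (R3) gives $s-\tau_j\ge x^{-8}$ when $j\ge1$. The cost is thus at most $4\sqrt\ell\,x^{16}e^{\ell^{2/3}}\le\Omega$, so this pair is listed.

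**Step 6. Counting.** There are at most $2c\ell$ initial symbols. Given the preceding symbols, the number of further symbols with interval length $h$ is at most

$$c\cdot(W/h)\cdot C\ell^8h^{-2d}\le\ell^9h^{-2d-1}.$$

Put $\kappa=2d+18$ and give each code the weight $\text{cost}^{-\kappa}$. Appending one symbol multiplies the total weight by at most

$$\sum_{h\in\{1,1/2,\dots\}}\ell^9h^{-2d-1}(h/\sqrt\ell)^\kappa\le2\ell^{-d}\le\tfrac12.$$

All codes together therefore have weight at most $4c\ell$. At most $4c\ell\,\Omega^\kappa$ of them have cost at most $\Omega$. Using $\ell^{2/3}\le(\log K)^{2/3}+(\log x)^{2/3}$, we obtain

$$4c\ell\,\Omega^\kappa\le\exp\big(C(\log K)^{2/3}\big)x^{32d+289}\le D.\qquad\square$$

### A.4 Theorem 3: Polynomial-time posterior and likelihood

The next lemma applies the coalescence expansion of Cérou et al. (2011) to a subset of paths.

**Lemma 5 (Particle error).** *Fix the data and $R>0$. Let $\mathcal G$ be the set of paths satisfying*

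$$g_m(z)\,q_{s_m,s_k}(z)\le R\,p_{s_k}/p_{s_{m-1}}\qquad(1\le m\le k\le J), \tag{11}$$

*and put $\delta=\Pi_T(\mathcal G^c)$. With expectations over the algorithm only,*

$$\|\operatorname{Law}(\widehat Z)-\Pi_T\|_{\rm TV}\le\mathbb E|\widehat p/p_T-1|\le\big(e^{JR/M}-1+\delta\big)^{1/2}+\delta.$$

*Proof.* Let $\widehat\gamma_0$ be unit mass on the empty path, and define

$$\widehat\gamma_m(f)=\widehat\gamma_{m-1}(1)\,\frac1M\sum_a(g_mf)(\xi_m^a).$$

Thus $\widehat\gamma_J(1)=\widehat p$. Let $Q_mf$ be the prior conditional expectation of $g_mf$ given the path at step $m-1$. Conditional independence of the new particles gives

$$\mathbb E[\widehat\gamma_m(f)\mid\text{past}]=\widehat\gamma_{m-1}(Q_mf).$$

Hence $\mathbb E\widehat\gamma_J(f)=p_T\Pi_T(f)$. For $f,h\ge0$, separating distinct and equal particle indices gives

$$\mathbb E[\widehat\gamma_m(f)\widehat\gamma_m(h)\mid\text{past}]\le\widehat\gamma_{m-1}(Q_mf)\widehat\gamma_{m-1}(Q_mh)+\frac1M\widehat\gamma_{m-1}\big(Q_m(g_mfh)\big)\widehat\gamma_{m-1}(1).$$

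Iterate from $m=J$ with $f=\mathbf 1_{\mathcal G}$ and $h=1$. Suppose the second term is chosen exactly at steps $m_1<\dots<m_r$, and put $m_{r+1}=J+1$. The resulting contribution is

$$M^{-r}p_{s_{m_1-1}}\,p_T\int_{\mathcal G}\prod_{a=1}^r g_{m_a}\,q_{s_{m_a},\,s_{m_{a+1}-1}}\,d\Pi_T.$$

By (11) and telescoping, this is at most $(R/M)^rp_T^2(1-\delta)$.

Put $X=\widehat\gamma_J(\mathbf 1_{\mathcal G})/p_T$. Then $\mathbb EX=1-\delta$, and summing over the choices of steps gives $\mathbb EX^2\le(1-\delta)e^{JR/M}$. Thus

$$\mathbb E(X-1)^2\le e^{JR/M}-1+\delta.$$

The variable $\widehat p/p_T-X$ is nonnegative with mean $\delta$. This proves the second inequality. For the first, every measurable set $B$ satisfies

$$\Pr(\widehat Z\in B)-\Pi_T(B)=\mathbb E\Big[\frac{\widehat\gamma_J(\mathbf 1_B)}{\widehat p}\Big(1-\frac{\widehat p}{p_T}\Big)\Big],$$

and the first factor lies in $[0,1]$. □

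*Proof of Theorem 3.* **Step 1. The hidden past.** Apply Lemma 3 to the lists of Theorem 2. There are at most $J^2\le4x^{10}$ pairs $m\le k$. By Markov's inequality, outside a negligible event all of them satisfy

$$q_{s_{m-1},s_k}(Z)\le Dx^{13}\,p_{s_k}/p_{s_{m-1}}.$$

**Step 2. The current interval.** Grid intervals have length at most $x^{-4}$, so by (R3) each contains at most one switch. Given the path up to $s_{m-1}$, the product $g_mq_{s_m,s_k}$ depends only on the new labels and the state at $s_m$. Its prior conditional mean is $q_{s_{m-1},s_k}$. Therefore (R5) gives

$$g_m(Z)\,q_{s_m,s_k}(Z)\le e^cK\Lambda x^{12}\,q_{s_{m-1},s_k}(Z).$$

Outside a negligible event, $Z$ thus satisfies (11) with $R=e^cK\Lambda Dx^{25}$.

**Step 3. Averaging over the data.** Since $\Pi_T$ is the conditional law of $Z$,

$$\mathbb E\delta=\Pr(Z\notin\mathcal G)\le Cx^{-3}.$$

Moreover,

$$JRx^3\le K\exp\big(C(\log K)^{2/3}\big)x^{321d+34},$$

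so (4) implies $JR/M\le x^{-3}$. Lemma 5 and Jensen's inequality bound both expected errors by $Cx^{-3/2}\le1/x\le\varepsilon$. Appendix B gives the operation count. □

### A.5 Proposition 1 and Corollary 1

*Proof of Proposition 1.* Take $K/2$ disjoint sender–receiver pairs, with baselines one and kernel $\sigma e^{-t}$ on each link. Let $Z(0)=0$ and let both switching rates equal one.

**Step 1. The data locate a switch within $O(1/K)$.** With probability $e^{-1}$, the chain has exactly one switch $\tau$ in $[0,1]$. Condition on such a path. Retain the pairs whose sender has exactly one event in $[0,2]$, at a time $U\le1$. Pairs are retained independently with probability $e^{-2}$, and their times $U$ are uniform.

Given $U$, the receiver is silent with probability $e^{-2}$ if $U<\tau$, and with probability at most $e^{-2.6}$ otherwise. Order the retained pairs by $U$ and form the partial sums of

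$$\mathbf 1\{\text{receiver silent}\}-e^{-2.3}.$$

Given the times, the increments are bounded and independent. Their means are bounded below by a positive constant before $\tau$, and above by a negative constant after it. Let $\widehat\tau$ be the time of the first maximizing partial sum, with time zero for the empty sum.

By Hoeffding's inequality and a union bound, the maximizing index is more than $k$ positions from the change with probability $O(e^{-c_1k})$, for an absolute $c_1>0$. Fix a large $k$. For a large constant $C_2$, each interval of length $C_2/K$ in $[0,1]$ adjacent to $\tau$ contains more than $k+1$ retained times with probability at least $0.99$. Hence $|\widehat\tau-\tau|\le C_2/K$ with probability at least $0.9$.

**Step 2. The filter must propose such a switch.** An exact posterior draw and the data have the same joint law as $(Z,\mathcal D)$. Such a draw therefore has a switch within $C_2/K$ of $\widehat\tau$ with probability at least $0.9/e>0.33$.

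Given the data, Algorithm 1 proposes switches at total rate $M$, and every switch of $\widehat Z$ is one of these proposals. The corresponding probability for $\widehat Z$ is at most $2C_2M/K$. Expected total variation error at most $1/4$ thus requires $2C_2M/K\ge0.08$. □

*Proof of Corollary 1.* For (a), apply Theorem 3 with error $\varepsilon^2/6$. Except with probability $\varepsilon/3$, the conditional total variation error is at most $\varepsilon/2$. Since $\mathbb EN\le cKT$ (Appendix B), we also have $N\le3cKT/\varepsilon$ except with probability $\varepsilon/3$. Take empirical label frequencies from $C\varepsilon^{-2}\log(2KT/\varepsilon)$ independent runs. Hoeffding's inequality and a union bound make all sampling errors at most $\varepsilon/2$, except with probability $\varepsilon/3$.

For (b), the stated expectation is at most $\mathbb E_0|\widehat p-p_T|$, including the randomness of the algorithm. This equals the relative error bounded in Theorem 3.

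For (c), a posterior parameter draw and the data have the same joint law as the generating parameter and the data. Integrate Theorem 3 over the prior. □

## B Detailed Inference Procedure

We count real arithmetic, evaluations of elementary functions and uniform random draws as unit operations. An element of $\mathcal V^K$ is stored through $Kd$ coefficients.

For each state $\sigma$, precompute $F_{t_n}^\sigma$, $\lambda^\sigma_{i_n}(t_n)$ and $\int_0^{t_n}\sum_i\lambda_i^\sigma$ at all event times. This takes $O(NK)$ operations.

Each particle stores its current state $\sigma$ and its residual $A=F_t^z-F_t^\sigma$. Between switches its intensity is $\lambda^\sigma+A$. Evaluating the intensity of an observed event therefore takes $O(1)$ operations and requires no update of $A$. Updating $A$ at a switch, integrating the total intensity over a segment between switches and grid points, and copying a particle each take $O(K)$ operations. Resampling takes $O(M)$ operations per step by the alias method, and ancestor pointers recover the output path.

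The expected number of proposed switches is at most $cMT\le cMJ$. Since $M\ge K$, the expected cost given the data is $O(M(N+KJ))$.

Finally, the event process is dominated by the ordinary Hawkes process with kernels $\bar\phi$. By (A3), its mean intensity vector is at most $\sum_{k\ge0}(G^\top)^k\nu\le w$. Thus $\mathbb EN\le cKT$, and the total expected cost is

$$O(MKJ)=K^{2+o(1)}(T/\varepsilon)^{O(d)}.$$
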